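\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\bar{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How To Sell When a Later Auction Has a Reserve Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has one unit of a good. Buyers who do not get it can bid for $M$
identical units in a rival's later uniform-price auction with reserve price
$r$. The $N\geq M+2$ buyers have independent values on a common interval and
increasing virtual values. We find the optimal mechanism when the seller may
pay rebates on purchases from the rival at prices up to the buyer's reported
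value. The result covers identical value distributions for every $r$, and
different distributions when $r$ is at most each buyer's monopoly price. The
mechanism is explicit and ex post incentive compatible, and it may withhold
the good because the highest report is too high. We then forbid rebates and
take $M=1$, identical distributions, and $r$ strictly between the lowest value
and the monopoly price. The solution proposed for this case by Hendricks and
Wiseman (2021) turns out to be optimal if and only if one inequality holds.
When it fails, we construct a mechanism without rebates that earns strictly
more.
\end{abstract}

\section{Introduction}

A bidder who loses an auction for a car, a case of wine, or a supply contract
can often try again elsewhere. The first seller's decisions then affect even
the buyers she turns away, because each buyer she serves is one fewer
competitor in the next auction. This paper asks how she should sell when the
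later seller protects himself with a reserve price.

The starting point is the model of Hendricks and Wiseman \cite{HW}, henceforth
HW. Each of two sellers has one unit, buyers have unit demand and i.i.d.\
values with increasing virtual value $\psi$, and the later seller runs a
second-price auction with reserve price $r$. For $r=0$, HW show that the first
seller should serve the buyer with the second-highest value when
$\psi(x_{(2)})+x_{(2)}\geq x_{(3)}$. The hard case is a reserve price strictly
between the lowest value and the monopoly price, where pointwise maximization
of revenue violates incentive compatibility. For that case HW propose two
mechanisms and state that the better of the two is optimal (their Theorems 6
and 7).

Our first result, Theorem \ref{thm:main}, solves a larger problem. The rival
has $M$ units, and the seller may pay a rebate to a buyer who purchases from
the rival at a price no greater than his reported value. Buyers may have
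different distributions on a common interval, with increasing virtual values,
provided that $r$ is at most each of their monopoly prices. With identical
distributions, $r$ is unrestricted. We give the optimal allocation, transfers,
and revenue explicitly. The mechanism is ex post incentive compatible, and it
is optimal among all Bayesian incentive compatible mechanisms with such
rebates. It reduces to HW's solution in their baseline case, where it pays no
rebates.

The new feature is a ceiling on the highest report. Let $M=1$, and suppose
that just one buyer, with value $y$, is willing to pay $r$. By serving him,
the seller captures the payment $r$ that would have gone to the rival. But she
also leaves the rival's auction empty. Another buyer could profit from this by
pretending to have a low value and then buying from the rival at $r$ instead
of $y$. The rent needed to prevent that deviation grows with $y$, while the
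payment $r$ does not. So the seller should make this sale when $y$ is
\emph{below} a cutoff. The rules that HW compare make it when $y$ is above a
cutoff.

Our second result, Theorem \ref{thm:norebate}, returns to the hard case of
HW's own model, with no rebates. Their solution is optimal if and only if
\[
(N-1)\int_r^{a}\bigl[r-s-\psi(s)\bigr]f(s)\,ds\leq rF(r),
\qquad\text{where } a+\psi(a)=r.
\]
For fixed $F$ and $r$, this inequality fails once $N$ is large. Whenever it
fails, a \emph{bracket mechanism} earns strictly more than both of their
mechanisms. In particular, the mechanism in their Theorem 6 is never optimal
in the range of $r$ for which it is stated. We do not determine the exact
optimum without rebates when the inequality fails. Bracket mechanisms bound it
from below, and Theorem \ref{thm:main} bounds it from above. With three
uniform buyers and $r=1/4$, HW's mechanism earns $0.3469$, and the two bounds
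are $0.3482$ and $0.3486$.

The closest work is HW, to whom we owe the model, the marginal revenue
calculation, and the observation that reports below $r$ are the troublesome
deviation. They also use a rebate on the rival's price, in a pay-your-bid
implementation, and they state the allocation rule for $M$ rival units with
identical buyers and no reserve price. Their baseline result is published in
\cite{HWTE}, and they pursue the reserve price case in \cite{HWWP}. Our
references to their theorems follow \cite{HW}.

Our upper bound adds a weighted sum of non-local incentive constraints to
Myerson's \cite{Myerson} revenue formula, as do Carroll and Segal \cite{CS}
and Bergemann et al.\ \cite{BBM}. The device of drawing a downward misreport
from the truncated prior comes from the latter paper. The brackets are linked
by indifference conditions like those of Crawford and Sobel \cite{CrS}. More
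broadly, the paper is related to work on auctions with downstream
externalities (Jehiel and Moldovanu \cite{JM}) and on design alongside a
private market (Kang and Watt \cite{KW}). Lucier and Saxena \cite{LS} and
Babaioff et al.\ \cite{BGLS} study two strategic sellers who compete for a
single buyer. Here there are many buyers and the rival's auction is fixed.

Section \ref{sec:model} sets out the model, and Section \ref{sec:opt} derives
the optimal mechanism with rebates. Section \ref{sec:norebate} treats
mechanisms without rebates, and Section \ref{sec:rev} compares revenues in an
example. Section \ref{sec:ext} gives the first seller several units, and
Section \ref{sec:conc} concludes. The remaining proofs are in the appendix.

\section{Model\label{sec:model}}

There are $N\geq M+2$ risk-neutral buyers with unit demand, where $M\geq1$.
Their values $X_i$ are private and independent. Each $X_i$ has distribution
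$F_i$ on $[\lo,\hi]$, $\lo\geq0$, with a continuous density $f_i$ that is
positive in the interior. The virtual value $\psi_i(x)=x-(1-F_i(x))/f_i(x)$ is
weakly increasing. We write $x_{(k)}$ for the $k$-th highest value, $y_{(k)}$
for the $k$-th highest among a given buyer's competitors, and
$v^+=\max\{v,0\}$. Ties between values have probability zero and are ignored.

The \emph{seller} has one unit, which is worth nothing to her. A buyer who
receives it leaves. The \emph{rival} then offers $M$ identical units with
reserve price $r\in[0,\hi)$. The $M$ highest bids win, provided that they are
at least $r$, and each winner pays the larger of $r$ and the highest losing
bid.

A \emph{mechanism} assigns to each profile of reports $\mathbf{x}$ allocation
probabilities $P_i(\mathbf{x})$ with $\sum_iP_i\leq1$, payments
$t_i(\mathbf{x})$, and rebates $\rho_i(\mathbf{x},p)\geq0$. Buyer $i$ collects
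$\rho_i(\mathbf{x},p)$ from the seller if he wins the rival's auction at price
$p$. Rebates are \emph{capped}: $\rho_i(\mathbf{x},p)=0$ whenever $p>x_i$.
Because of the cap, a buyer who has reported truthfully has a weakly dominant
strategy to bid his value, and we assume that he does. The seller therefore
cannot use rebates to change equilibrium bids in the rival's auction. The
direct mechanisms of HW are those \emph{without rebates}, $\rho\equiv0$.
Revenue is always net of rebates.

A mechanism is \emph{incentive compatible} if no buyer can raise his expected
payoff by any combination of a report and a bid when the others are truthful.
It is \emph{ex post} incentive compatible if that remains so when he knows the
others' values. Let $W_i(x)$ be the expected payoff of a truthful buyer $i$ of
type $x$, minus what he would get from the rival's auction if the seller made
no sale and no transfers. As in HW, \emph{individual rationality} means
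$W_i\geq0$. A mechanism is \emph{feasible} if it is incentive compatible and
individually rational.

We maintain one restriction on the reserve price:
\begin{equation}
r\leq\lo,\quad\text{or}\quad \kappa\equiv\psi_i(r)^+\text{ is the same for all }i.
\label{eq:assume}
\end{equation}
It holds for every $r$ if the distributions are identical. It holds for
different distributions if $r$ is at most each buyer's monopoly price, since
then either $r\leq\lo$ or $\kappa=0$.

\section{The Optimal Mechanism with Rebates\label{sec:opt}}

Call a buyer \emph{active} if his report is at least $r$, and let $n$ be the
number of active buyers. Call him \emph{secure} if he is active and among the
$M$ highest, and \emph{insecure} otherwise. Under truthful reporting, a secure
buyer ends up with a unit whatever the seller does. When $n\geq M+1$, the
buyer of rank $M+1$ is \emph{marginal}.

\begin{definition}
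Let $z=\max\{r,x_{(M+2)}\}$. The \emph{score} of an insecure buyer $j$ is
\[
\sigma_j=\psi_j(x_j)+M(x_j-z)^+ .
\]
Set $V_j=\sigma_j$ if $j$ is insecure. If $j$ is secure, set $V_j=r$ when
$n\leq M$, and let $V_j$ be the marginal buyer's score when $n\geq M+1$.
\end{definition}

The second term of the score is positive only for the marginal buyer. The
number $V_j$ is the marginal revenue from selling to $j$. To state this
precisely, let $w_i(x)$ be the probability that a truthful buyer $i$ of type
$x$ is insecure and still ends up with a unit.

\begin{lemma}\label{lem:rev}
In any incentive compatible mechanism, $W_i(x)=W_i(\lo)+\int_{\lo}^xw_i$, and
expected revenue is $E\bigl[\sum_jP_jV_j\bigr]-\sum_iW_i(\lo)$.
\end{lemma}

\begin{proof}
Let $U_i(x)$ be the expected payoff of type $x$ and $Q_i(x)$ his probability
of getting a unit from either seller. He can copy both the report and the bid
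of type $q$, so $U_i(x)\geq U_i(q)+(x-q)Q_i(q)$. Hence
$U_i(x)=U_i(\lo)+\int_{\lo}^xQ_i$. Integrating by parts, the expected revenues
of the two sellers add up to
\[
\sum_iE\bigl[\psi_i(X_i)Q_i(X_i)\bigr]-\sum_iU_i(\lo).
\]
Subtract the same two identities for the mechanism with no sale and no
transfers. This gives the formula for $W_i$. It also shows that a sale
contributes the virtual value of any additional buyer who gets a unit, plus
the fall in the rival's revenue.

If $n\geq M+1$, a sale to any of the $M+1$ highest buyers adds the marginal
buyer and lowers the price of $M$ units from $x_{(M+1)}$ to $z$. If $n\leq M$,
a sale to a secure buyer adds nobody and costs the rival one sale at price
$r$. Any other sale adds its recipient and does not affect the rival. In each
case the contribution is $V_j$.
\end{proof}

Maximizing $\sum_jP_jV_j$ pointwise would always give a sale when $n=M$. When
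$n=M+1$ it would give none if the marginal score were negative, so the
marginal buyer could gain by reporting below $r$. The following functions
measure the cost of preventing that deviation.

\begin{definition}
For $r>\lo$, let
\[
c_i(s)=f_i(s)\bigl[-\psi_i(s)-M(s-r)^+\bigr]^+,\qquad
C_i(y)=\frac{1}{F_i(r)}\int_r^{\max\{r,y\}}c_i(s)\,ds,
\]
\[
\lambda_i(s)=\frac{c_i(s)}{f_i(s)}\ \text{ for }s\geq r,\qquad
\lambda_i(s)=\frac{c_i(r)F_i(s)}{F_i(r)f_i(s)}\ \text{ for }s<r.
\]
For $r\leq\lo$, set $C_i=\lambda_i=0$. Finally, let
$D(\mathbf{x})=\sum_iC_i(x_{(M)})$, where the sum is over the $N-M$ buyers
with the lowest reports.
\end{definition}

Note that $D=0$ when $n<M$. Increasing virtual values imply that $c_i$ is
continuous, weakly decreasing, and zero near $\hi$ (Lemma \ref{lem:reg} in the
appendix). We can therefore use $-dc_i$ as a nonnegative weight on incentive
constraints.

\begin{lemma}\label{lem:key}
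Let $r>\lo$. Let $\mathcal{E}_i$ be the event that $X_i<r$, that $n=M$, and
that the seller serves a secure buyer. In any incentive compatible mechanism,
\begin{equation}
E\bigl[\lambda_i(X_i)w_i(X_i)\bigr]\geq
E\bigl[\one_{\mathcal{E}_i}\,C_i(X_{(M)})\bigr].\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Let type $x\geq r$ report $q<r$ and then bid $x$. He pays the seller what type
$q$ pays, and neither type collects a rebate. We compare their gains over the
no-sale benchmark, before payments to the seller, in each realization. Let
$\pi=\max\{r,y_{(M)}\}$ be the price that buyer $i$ faces when there is no
sale.

If buyer $i$ receives the seller's unit, type $x$ gains
$x-(x-\pi)^+=\min\{x,\pi\}$, and type $q$ gains the smaller amount $q$.
Otherwise type $q$ gains nothing, and type $x$ gains
$(x-p)^+-(x-\pi)^+\geq0$, where $p\leq\pi$ is the price that he now faces. If
exactly $M$ competitors are active and one of them is served, then $p=r$ and
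this gain is $\min\{x,y_{(M)}\}-r$.

Incentive compatibility makes $W_i(x)-W_i(q)$ at least the expected difference
in gains. Average over $q$ drawn from $F_i$ conditional on $q<r$, and use
Lemma \ref{lem:rev}:
\[
\int_r^xw_i(s)\,ds+\int_{\lo}^r\frac{F_i(s)}{F_i(r)}w_i(s)\,ds
\geq\frac{1}{F_i(r)}E\Bigl[\one_{\mathcal{E}_i}\bigl(\min\{x,X_{(M)}\}-r\bigr)\Bigr].
\]
Now integrate over $x\in(r,\hi)$ against $-dc_i(x)$. This measure puts mass
$c_i(s)$ on $(s,\hi)$, so Fubini's theorem gives (\ref{eq:key}).
\end{proof}

Let $\widetilde V_j$ be obtained from $V_j$ by replacing every $\psi_i$ with
$\psi_i+\lambda_i$, and by replacing the value $r$ of a secure buyer when
$n\leq M$ with $r-D$. Adding the slack in (\ref{eq:key}) for each $i$ to the
revenue formula shows that every feasible mechanism satisfies
\begin{equation}
\text{expected revenue}\;\leq\;E\Bigl[\sum_jP_j\widetilde V_j\Bigr]
\;\leq\;E\max\bigl\{0,\max_j\widetilde V_j\bigr\}.\label{eq:bound}
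\end{equation}
The next theorem gives a mechanism that attains this bound.

\begin{theorem}\label{thm:main}
Suppose that virtual values are increasing and that (\ref{eq:assume}) holds.
The following mechanism is ex post incentive compatible and individually
rational. It maximizes expected revenue among all feasible mechanisms with
capped rebates.
\begin{enumerate}
\item \textbf{Allocation rule:}
\begin{enumerate}
\item If $1\leq n\leq M+1$ and $D(\mathbf{x})\leq r$, sell to the lowest
active buyer.
\item Otherwise, sell to the insecure buyer with the highest score if that
score is strictly positive, and keep the unit if it is not. Ties in scores go
to the higher report.
\end{enumerate}
\item \textbf{Transfers:} Given the other reports, let $\tau_i$ be the infimum
of the values at which a truthful buyer $i$ would get a unit from either
seller.
\begin{enumerate}
\item A buyer who gets the seller's unit pays $\tau_i$.
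\item A buyer who, according to the reports, will win the rival's auction at
price $p$ pays $(\tau_i-p)^+$. He collects a rebate of $(p-\tau_i)^+$ if he
wins that auction at a price no greater than his report.
\item There are no other transfers.
\end{enumerate}
\item \textbf{Revenue:} Expected revenue is
\[
R^*=E\max\Bigl\{0,\ \max_{j\text{ insecure}}\sigma_j,\
\one_{\{1\leq n\leq M\}}\bigl(r-D(\mathbf{X})\bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Thus each buyer who gets a unit pays $\tau_i$ in total, whichever seller
supplies it. Since $D$ is increasing in $x_{(M)}$, the test in allocation rule
(a) is a ceiling on the $M$-th highest report. A rebate is used when a buyer's
threshold $\tau_i$ lies below the rival's price. Making it conditional on a
purchase keeps buyers with low values from claiming it. In several leading
cases no rebate is needed.

\begin{corollary}\label{cor:sym}
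Suppose that the distributions are identical, and that either $r\leq\lo$ or
$(N-M)C(\hi)\leq r$. Then the mechanism in Theorem \ref{thm:main} has no
rebates, so it is also optimal among feasible mechanisms without rebates.
\end{corollary}

For $M=1$, the case $r\leq\lo$ gives HW's Theorem 2. The case $r>\lo$ and
$\psi(r)\geq0$, in which $C=0$, gives their Theorem 4. Both of those
mechanisms therefore remain optimal in our larger class.

\section{Mechanisms without Rebates\label{sec:norebate}}

In this section $M=1$, the distributions are identical, $r>\lo$, and
$\psi(r)<0$. Let $a\in(r,\hi)$ solve $a+\psi(a)=r$. Then
$c(s)=[r-s-\psi(s)]f(s)$ on $[r,a]$, and $c=0$ above $a$. HW propose two
mechanisms, each of which has no rebates and leaves the lowest type with
nothing.
\begin{itemize}
\item Mechanism A (their Theorem 6) sells to the second-highest buyer if
$\psi(x_{(2)})+x_{(2)}\geq\max\{r,x_{(3)}\}$, and otherwise keeps the unit. A
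sale requires $x_{(2)}\geq a$.
\item Mechanism B (their Theorem 7) makes the same sales. It also sells to an
active buyer whenever $x_{(3)}<r\leq x_{(1)}$ and $x_{(2)}<a$.
\end{itemize}
Call the latter sales \emph{extra sales}, and write $R_A$ and $R_B$ for the
two revenues. By Lemma \ref{lem:rev}, making the extra sales only when
$x_{(1)}\leq y$ adds
\[
\Delta(y)=NF(r)^{N-1}\int_r^y\bigl[r-(N-1)C(s)\bigr]f(s)\,ds
\]
to $R_A$, provided that the rule is implemented with $W(\lo)=0$. Hence
\begin{equation}
R_B=R_A+\Delta(\hi),\qquad R^*=R_A+\max_{y\in[r,\hi]}\Delta(y).\label{eq:three}
\end{equation}
HW choose between A and B according to the sign of $\Delta(\hi)$, which is
$NF(r)^{N-2}Z^r(r)$ in their notation. If $(N-1)C(a)>r$, however, then
$\Delta$ has its maximum strictly between $r$ and $a$.

Without rebates, a ceiling below $a$ creates an incentive problem. A buyer
just above the ceiling must receive his information rent in cash, and lower
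types would report his value to collect it. We avoid the problem by paying
that rent in kind. Buyers above the ceiling get a bracket of their own, within
which extra sales are again made. Buyers above that bracket get another, and
so on up to $a$.

\begin{definition}\label{def:bracket}
Choose $b_1\in(r,a]$ and set $b_0=r$. As long as $b_k<a$, define $b_{k+1}$ by
\begin{equation}
(b_k-r)\bigl[F(b_{k+1})-F(b_k)\bigr]=\int_{b_{k-1}}^{b_k}(y-r)f(y)\,dy.\label{eq:rec}
\end{equation}
Let $L$ be the first index with $b_L\geq a$. The \emph{brackets} are
$I_k=[b_{k-1},b_k)$ for $k=1,\ldots,L$.

The \emph{bracket mechanism} makes the sales of mechanism A. It makes an extra
sale, to the lowest active buyer, exactly when $x_{(3)}<r\leq x_{(1)}$,
$x_{(2)}<a$, and $x_{(1)}$ lies in the same bracket as $\max\{r,x_{(2)}\}$. A
buyer who reports less than $a$ pays $r$ if he gets the unit and nothing
otherwise. A buyer who reports at least $a$ pays the amount in (\ref{eq:pay})
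below.
\end{definition}

\begin{proposition}\label{prop:bracket}
For every $b_1\in(r,a]$, the bracket mechanism is well defined and feasible.
Its expected revenue is
\begin{equation}
R_A+NF(r)^{N-2}\Bigl\{rF(r)\bigl[F(b_1)-F(r)\bigr]
-(N-1)\sum_{k=1}^L\int_{I_k}c(s)\bigl[F(b_k)-F(s)\bigr]ds\Bigr\}.\label{eq:brev}
\end{equation}
This equals $R_A+\Delta(a)$ when $b_1=a$, and it strictly exceeds $R_A$ when
$b_1$ is close enough to $r$.
\end{proposition}

\begin{theorem}\label{thm:norebate}
Let $M=1$, let the distributions be identical with increasing virtual values,
and suppose that $r>\lo$ and $\psi(r)<0$.
\begin{enumerate}
\item If $(N-1)C(a)\leq r$, then mechanism B is optimal, with or without
capped rebates, and $R_B>R_A$.
\item If $(N-1)C(a)>r$, then some bracket mechanism earns strictly more than
$\max\{R_A,R_B\}$. Thus neither A nor B is optimal among feasible mechanisms
without rebates. Moreover, the bracket mechanism with $b_1=a$ earns more than
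$R_B+\frac12(R^*-R_B)$.
\end{enumerate}
\end{theorem}

\section{Revenue Comparisons\label{sec:rev}}

Take three buyers with values uniform on $[0,1]$, $M=1$, and $r=1/4$. Then
$a=5/12$, $c(s)=3(a-s)^+$ for $s\geq r$, and $(N-1)C(a)=1/3>r$. Integrating
over $x_{(2)}$ and then $x_{(3)}$ gives
\[
R_A=\frac14\cdot\frac{(7/4)^3}{9}+\int_{1/4}^{1/2}\frac{(2-z)^3}{9}\,dz
+\int_{1/2}^13z(1-z)^2\,dz=\frac{3197}{9216}.
\]
Also, $\Delta(y)=\frac{3}{16}\int_{1/4}^y\bigl[12((a-s)^+)^2-\frac1{12}\bigr]ds$.
Since $\Delta(1)<0$, HW prescribe mechanism A.

The gain from a single bracket can be checked directly. The seller makes an
extra sale, at price $1/4$, whenever one or two buyers are active and nobody
is above $5/12$. This has probability $5/96$ and brings in $15/1152$. To
preserve incentives she lowers the payment of every type above $5/12$ by
$1/144$, at an expected cost of $3\cdot\frac7{12}\cdot\frac1{144}=14/1152$.
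The net gain is $\Delta(a)=1/1152$. Two brackets, with $b_1=3/8$ and
$b_2=7/16$, do better still.

With rebates, the optimal ceiling is $1/3$. If
$x_{(3)}<1/4\leq x_{(2)}<1/3<x_{(1)}$, for example, the seller keeps her unit.
The highest buyer then pays the rival $x_{(2)}$ and collects a rebate of
$x_{(2)}-1/4$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\multicolumn{3}{|c|}{\textbf{Table 1: Three uniform buyers, $r=1/4$}}\\
\hline
Mechanism & Rebates & Seller's revenue\\
\hline
Mechanism B & no & $3121/9216\approx0.33865$\\
Mechanism A & no & $3197/9216\approx0.34690$\\
One bracket & no & $3205/9216\approx0.34776$\\
Two brackets & no & $12835/36864\approx0.34817$\\
Theorem \ref{thm:main} & yes & $3213/9216\approx0.34863$\\
\hline
\end{tabular}
\end{center}

The gains over mechanism A are modest here, about half a percent at most. Two
brackets obtain $47/64$ of the gain that is available with rebates.

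\section{Extensions\label{sec:ext}}

When the rival's reserve price does not bind, the argument also covers a
seller with several units. HW note the possibility of such an extension for
identical buyers. With capped rebates the distributions may differ. For a set
$T$ of insecure buyers, let $z_T$ be the highest value among the insecure
buyers outside $T$.

\begin{proposition}
Suppose that the seller has $K$ units, $N\geq K+M+1$, $r\leq\lo$, and virtual
values are increasing. Among feasible mechanisms with capped rebates, it is
optimal to sell to a set $T$ of at most $K$ insecure buyers that maximizes
\[
\sum_{j\in T}\psi_j(x_j)+M\bigl(x_{(M+1)}-z_T\bigr),
\]
breaking ties by a fixed order on sets, and to use the transfers in Theorem
\ref{thm:main}. This mechanism is ex post incentive compatible.
\end{proposition}

\begin{proof}
After any sale of at most $K$ units, the buyers who end up with units are the
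secure buyers and some such set $T$, and the rival earns $Mz_T$. By the proof
of Lemma \ref{lem:rev}, the expected maximum of the displayed expression
bounds revenue from above.

Raise the report of a buyer $i$ while keeping him insecure. The quantity
$\sum_{j\in T}\psi_j(x_j)-Mz_T$ weakly rises, by the same amount, for all sets
that contain $i$, and it weakly falls for all other sets. So he gets a unit
when his report is above $\tau_i$ and not when it is below. No secure buyer is
served, so after a report below $\tau_i$ he faces the price
$y_{(M)}\geq\tau_i$. These are properties (i) and (ii) of Section
\ref{app:ic}. As shown there, they imply ex post incentive compatibility,
individual rationality, and $W_i(\lo)=0$. Hence the bound is attained.
\end{proof}

\section{Concluding Remarks\label{sec:conc}}

A seller who takes a customer away from a rival with a reserve price also
creates a bargain in the rival's auction. The bargain is larger when that
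customer's value is higher, which is why she may want a ceiling on reports.
With capped rebates and under (\ref{eq:assume}), this trade-off determines the
optimal mechanism. Without rebates, it determines exactly when the mechanisms
of HW are optimal.

Two problems remain open. One is the exact optimum without rebates outside the
cases in Corollary \ref{cor:sym}. We do not claim that bracket mechanisms
attain it. The other is the optimum when (\ref{eq:assume}) fails, so that a
buyer below $r$ can have a positive virtual value that exceeds the score of a
buyer above $r$.

\section{Appendix: Proving Theorems \ref{thm:main} and \ref{thm:norebate}}

\subsection{A consequence of increasing virtual values}

The first assertion below is a known form of regularity (see Ewerhart
\cite{Ew}).

\begin{lemma}\label{lem:reg}
On $(\lo,\hi)$, the function $1/(1-F_i)$ is convex. The function $c_i$ is
continuous, weakly decreasing, and zero near $\hi$.
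\end{lemma}

\begin{proof}
Drop the subscript, and let $h=f/(1-F)^2$ be the derivative of $1/(1-F)$.
Since $1/h=(1-F)(s-\psi)$ and $\psi$ is continuous and monotone, we have
$d(1/h)=-(1-F)\,d\psi\leq0$ as Stieltjes measures. So $h$ is weakly
increasing. It follows that $f=h(1-F)^2$ is locally of bounded variation, with
$df\geq-2f^2(1-F)^{-1}ds$.

The integral of $f/(1-F)$ diverges at $\hi$, so $(1-F)/f$ takes arbitrarily
small values near $\hi$. Hence $\psi$ is eventually positive, and $c$ is
eventually zero. Let $\ell(s)=s+M(s-r)^+\geq0$. The set where $c>0$ is an
initial interval, possibly empty. On it, $c=1-F-\ell f$ and $\ell f<1-F$.
Using $d\ell\geq ds$,
\[
dc=-f\,ds-f\,d\ell-\ell\,df\leq-2f\Bigl(1-\frac{\ell f}{1-F}\Bigr)ds\leq0.\qedhere
\]
\end{proof}

\subsection{Incentive compatibility in Theorem \ref{thm:main}\label{app:ic}}

Below, (a) and (b) refer to the two parts of the allocation rule. Fix the
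values of buyer $i$'s competitors and let $\pi=\max\{r,y_{(M)}\}$. He is
secure if he reports $q>\pi$ and insecure if he reports $q<\pi$, so
$\tau_i\leq\pi$. The seller serves a secure buyer only when $n\leq M$, and
then every insecure buyer is inactive. Hence a truthful insecure buyer gets a
unit only if the seller serves him directly. We establish two properties.

\medskip
\noindent\emph{(i) A truthful buyer $i$ gets a unit at every value above
$\tau_i$.}

It suffices to show that if he is served at report $q$ and $q<q'<\pi$, then he
is served at $q'$. The set of secure buyers and the value of $D$ are the same
at both reports. If he is served at $q$ under (a), then he is active and
$n=M+1$, and the same holds at $q'$.

Suppose instead that he is served at $q$ under (b). The number $n$ can change
only if $q<r\leq q'<\pi$. In that case at least $M$ competitors are active and
$n$ rises. So the condition in (a), which fails at $q$, also fails at $q'$.
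His score weakly rises with his report, because it equals
$\psi_i(q)+M(q-\max\{r,y_{(M+1)}\})^+$. The other scores weakly fall, because
$z$ weakly rises. Thus he is served at $q'$.

\medskip
\noindent\emph{(ii) After a report $q<\tau_i$, he faces a price of at least
$\tau_i$ in the rival's auction.}

If no secure competitor is served, the price is $\pi\geq\tau_i$. If one is
served, then (a) applies with $n\leq M$ and $q<r$. When $n<M$ we have
$\tau_i\leq\pi=r$. When $n=M$, any report in $[r,\pi)$ would leave $D$
unchanged and make him the recipient under (a), so again $\tau_i\leq r$. The
price is never below $r$.

\medskip
Now let his true value be $x$. By (ii), a report below $\tau_i$ yields at most
$(x-\tau_i)^+$, whatever he bids. By (i), a report $q>\tau_i$ either gives him
the seller's unit at price $\tau_i$, or designates him as a winner of the
rival's auction at some price $p\leq q$. In the second case his payoff is
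$x-\tau_i$ if he wins and $-(\tau_i-p)^+\leq0$ if he does not. The report
$\tau_i$ itself falls under one of these cases. So no deviation yields more
than $(x-\tau_i)^+$, which is what truthful behavior yields. Finally,
$\lo\leq\tau_i\leq\pi$ implies $W_i\geq0$ and $W_i(\lo)=0$.

\subsection{Optimality in Theorem \ref{thm:main}}

We show that both inequalities in (\ref{eq:bound}) are equalities for this
mechanism, and that the last expression there is $R^*$.

First suppose that $r\leq\lo$ or $\kappa>0$. Then $\lambda_i=C_i=0$, so
$\widetilde V=V$, and the first inequality is an equality by Lemma
\ref{lem:rev}. Rule (b) applies when $n=0$ or $n\geq M+2$, and there it
maximizes $\sum_jP_jV_j$ by the definition of $V$. Rule (a) can apply only if
$r>\lo$. If $n\leq M$, it earns $r$, which exceeds the virtual value of every
inactive buyer. If $n=M+1$, it earns the marginal score. That score is at
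least $\kappa$, while the scores of inactive buyers are at most $\kappa$. So
the rule is pointwise optimal and earns $R^*$.

Now suppose that $r>\lo$ and $\kappa=0$. For $s<r$ we have $\psi_i(s)\leq0$,
and Lemma \ref{lem:reg} gives
\[
\bigl(\psi_i(s)+\lambda_i(s)\bigr)f_i(s)\leq-c_i(s)+c_i(r)\leq0 .
\]
So $\sigma_j\leq0$ and $\widetilde V_j\leq0$ for every inactive $j$. For
$s\geq r$ we have $\psi_i(s)+\lambda_i(s)=\max\{\psi_i(s),M(r-s)\}$. Therefore,
for every active insecure $j$,
\[
\widetilde V_j=\max\bigl\{\sigma_j,\ M(r-\min\{x_j,z\})\bigr\}.
\]
The second entry is at most zero, and it equals zero when $n=M+1$. Thus
$\widetilde V_j^+=\sigma_j^+$ for every insecure $j$, and the last expression
in (\ref{eq:bound}) is $R^*$.

The allocation rule attains the pointwise maximum. If $1\leq n\leq M$, the
maximum is $(r-D)^+$, and the rule sells to a secure buyer if $D\leq r$ and
keeps the unit otherwise. If $n=M+1$, the maximum is the positive part of the
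marginal score. It is attained both by selling to the marginal buyer and by
following (b). For all other $n$ it is attained by (b).

It remains to show that (\ref{eq:key}) binds. Inactive buyers never get a
unit, so $w_i=0$ below $r$. Consider $s>r$ with $c_i(s)>0$. If buyer $i$ has
value $s$ and is insecure, his score is at most $\psi_i(s)+M(s-r)<0$, so he
gets a unit only under (a). That happens exactly when $M$ competitors are
active, all of them are above $s$, and $D\leq r$. In this event $D$ would be
the same if he were inactive. By independence,
\[
w_i(s)=\Pr\bigl(\mathcal{E}_i,\ X_{(M)}>s\bigr)/F_i(r).
\]
Multiplying by $c_i(s)$ and integrating over $s>r$ gives equality in
(\ref{eq:key}). This proves Theorem \ref{thm:main}.\qed

\subsection{Proof of Corollary \ref{cor:sym}}

Under the hypothesis, $D\leq r$ at every profile. With identical
distributions, rule (b) serves either the highest insecure buyer or nobody.
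Consider a buyer $i$ who is to win the rival's auction at price $p$. He is
secure, and we must show that $p\leq\tau_i$.

If $n\leq M+1$, then (a) serves an active competitor and $p=r$. Had $i$
reported less than $r$, rule (a) would still have served a competitor. So
$\tau_i\geq r$.

If $n\geq M+2$, then $z=y_{(M+1)}$, and $i$ is not served at any report below
$z$. If the unit is sold, then $p=z\leq\tau_i$. If it is not, then
$\psi(y_{(M)})+M(y_{(M)}-z)\leq0$. His own score would then be nonpositive at
every report in $(z,y_{(M)})$, so $\tau_i=y_{(M)}=p$.\qed

\subsection{Proof of Proposition \ref{prop:bracket}}

\paragraph{The brackets are well defined.}
The definition of $a$ gives $(2a-r)f(a)=1-F(a)$. Since $1/(1-F)$ is convex and
$r>0$,
\[
\frac1{1-F(r)}\geq\frac1{1-F(a)}-\frac{(a-r)f(a)}{(1-F(a))^2}
=\frac{a}{2a-r}\cdot\frac1{1-F(a)}>\frac1{2(1-F(a))}.
\]
Equivalently,
\begin{equation}
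F(a)-F(r)<1-F(a).\label{eq:room}
\end{equation}
Let $m_k=F(b_k)-F(b_{k-1})$. Equation (\ref{eq:rec}) calls for a mass
$m_{k+1}$ with $0<m_{k+1}\leq m_k$. By (\ref{eq:room}), $m_1<1-F(a)$, so
$b_{k+1}$ exists whenever $b_k<a$. Equation (\ref{eq:rec}) also gives
$(b_k-r)m_{k+1}\geq(b_{k-1}-r)m_k$. Hence $m_{k+1}\geq(b_1-r)m_2/(a-r)$ while
$b_k<a$, and $L$ is finite.

\paragraph{Payments.}
Without rebates, bidding one's value is optimal after any report. Let
$\Gamma(q|x)$ be the expected gain of type $x$ from report $q$, relative to no
sale and before payments to the seller. It is Lipschitz in $x$. For $x\neq r$,
its derivative $\Gamma_2(q|x)$ is the probability that $x<\max\{r,y_{(1)}\}$
and that the buyer nevertheless gets a unit. Put $w(s)=\Gamma_2(s|s)$, which
is zero for $s<r$, and $W(x)=\int_{\lo}^xw$. The payment for a report
$q\geq a$ is
\begin{equation}
t(q)=\Gamma(q|q)-W(q).\label{eq:pay}
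\end{equation}
We show that type $x$ has a net gain of $W(x)\geq0$ from the truth and at most
$W(x)$ from any other report. Write $\gamma=(N-1)F(r)^{N-2}$.

\paragraph{Reports $q<a$.}
A type $x<r$ gains at most zero from such a report, because any unit costs him
at least $r$. He gains zero from the truth.

Let $x\geq r$, and let $I_k$ contain $\max\{q,r\}$. The buyer is affected only
by a sale to himself or to his highest competitor, and since $q<a$, any such
sale is an extra sale. If no competitor is active, it gives him a unit at the
price $r$ that he would have paid anyway. Otherwise such a sale occurs exactly
when there is one active competitor and that competitor's value $y$ lies in
$I_k$. The buyer then gets a unit at price $r$ from one of the sellers, in
place of the payoff $(x-y)^+$. His net gain is therefore $\gamma J_k(x)$,
where
\[
J_k(x)=\int_{I_k}\bigl(\min\{x,y\}-r\bigr)f(y)\,dy .
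\]
On $[r,b_k]$, the function $J_k$ is concave and $J_{k+1}$ is linear. They
agree at $r$, and by (\ref{eq:rec}) they agree at $b_k$. So $J_k\geq J_{k+1}$
on $[r,b_k]$. Above $b_k$, the function $J_k$ is constant and $J_{k+1}$ is
weakly increasing, so $J_k\leq J_{k+1}$. It follows that $J_k(x)=\max_jJ_j(x)$
for $x\in[b_{k-1},b_k]$.

The truthful gain on $[r,a)$ is thus $\gamma\max_jJ_j(x)$. It is continuous,
it is zero at $r$, and within $I_k$ its derivative is
\begin{equation}
\gamma\bigl[F(b_k)-F(x)\bigr]=w(x).\label{eq:w}
\end{equation}
So it equals $W(x)$, and no type below $a$ prefers another report below $a$.
By continuity, $\gamma J_k(a)\leq W(a)$ for every $k$. For $s\geq a$, the
sales of mechanism A give $w(s)\geq\gamma(1-F(s))\geq\gamma J_k'(s)$. Hence
$\gamma J_k(x)\leq W(x)$ for all $x\geq a$ as well.

\paragraph{Reports $q\geq a$.}
By (\ref{eq:pay}),
\[
W(x)-\bigl[\Gamma(q|x)-t(q)\bigr]=\int_q^x\bigl[w(s)-\Gamma_2(q|s)\bigr]ds .
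\]
It suffices to show that $\Gamma_2(q|s)\geq w(s)$ for $s<q$ and that
$\Gamma_2(q|s)\leq w(s)$ for $s>q$. For $s<r$ this holds because $w(s)=0$.
There are three other cases.
\begin{itemize}
\item Let $r<s<a$. If $y_{(1)}\geq a$ and $y_{(2)}<r$, then after report $q$
the unit goes to the buyer or to his highest competitor. Either way type $s$
gets a unit. By (\ref{eq:room}) and (\ref{eq:w}),
$\Gamma_2(q|s)\geq\gamma(1-F(a))>\gamma m_1\geq w(s)$.
\item Let $a\leq s<q$. The event counted by $w(s)$ is that $y_{(2)}<s<y_{(1)}$
and $\psi(s)+s\geq\max\{r,y_{(2)}\}$. In this event, report $q$ raises the
second-highest report and leaves the third-highest unchanged. So the unit goes
to the buyer or to his highest competitor, and type $s$ again gets a unit.
\item Let $s>q$. If $y_{(1)}>s$, then the highest competitor makes the highest
report, two reports are at least $a$, and that competitor is not served. Type
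$s$ gets a unit only if mechanism A serves him at report $q$. In that case it
also serves him at report $s$.
\end{itemize}
The mechanism is therefore feasible, with $W(\lo)=0$.

\paragraph{Revenue.}
Apply Lemma \ref{lem:rev}. Extra sales with one active buyer contribute
$rNF(r)^{N-1}m_1$. Those with two contribute $-N\int_r^ac(s)w(s)\,ds$. With
(\ref{eq:w}) and the fact that $c=0$ above $a$, this gives (\ref{eq:brev}).
When $b_1=a$, the extra sales are those with $x_{(1)}<a$, so revenue is
$R_A+\Delta(a)$.

\paragraph{A narrow first bracket.}
Let $k(s)$ be the index of the bracket that contains $s$. The expression in
braces in (\ref{eq:brev}) is at least
\begin{equation}
m_1\Bigl[rF(r)-(N-1)\int_r^ac(s)\frac{m_{k(s)}}{m_1}\,ds\Bigr].\label{eq:narrow}
\end{equation}
We claim that $m_{k(s)}/m_1\to0$ as $b_1\downarrow r$, for each $s\in(r,a)$.
Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[r,a]$, and let
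$\theta=f_-/(2f_+)>0$. For a bracket with $b_j<a$, equation (\ref{eq:rec})
gives
\[
(b_j-r)(m_j-m_{j+1})=\int_{I_j}(b_j-y)f(y)\,dy
\geq\tfrac12f_-(b_j-b_{j-1})^2\geq\theta m_j(b_j-b_{j-1}).
\]
Consequently,
\[
\frac{m_{k(s)}}{m_1}\leq
\exp\Bigl(-\theta\sum_{j<k(s)}\frac{b_j-b_{j-1}}{b_j-r}\Bigr).
\]
The brackets cut $[r,s]$ into pieces of length at most $m_1/f_-$, which tends
to zero. By comparison with Riemann sums, the lower limit of the sum is at
least $\int_{r+\varepsilon}^sdy/(y-r)$ for every $\varepsilon\in(0,s-r)$. So
the sum diverges, which proves the claim.

Since $m_{k(s)}/m_1\leq1$, dominated convergence shows that the integral in
(\ref{eq:narrow}) tends to zero. As $rF(r)>0$, expression (\ref{eq:narrow}) is
strictly positive when $b_1$ is close to $r$.\qed

\subsection{Proof of Theorem \ref{thm:norebate}}

Let $e=(N-1)C(a)-r$, and recall that $C$ is weakly increasing and is constant
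above $a$. If $e\leq0$, the integrand in $\Delta$ is nonnegative, and it is
positive near $r$. By (\ref{eq:three}), $R^*=R_B>R_A$. This proves part 1.

Suppose that $e>0$. The bracket mechanism with $b_1=a$ earns more than B by
\[
\Delta(a)-\Delta(\hi)=NF(r)^{N-1}e\,(1-F(a))>0 .
\]
By Proposition \ref{prop:bracket}, a bracket mechanism with $b_1$ near $r$
earns more than A. The better of these two bracket mechanisms earns more than
both A and B. Finally, the integrand in $\Delta$ is at least $-ef(s)$, so
(\ref{eq:three}) and (\ref{eq:room}) give
\[
R^*-R_B\leq NF(r)^{N-1}e\,(1-F(r))<2\bigl[\Delta(a)-\Delta(\hi)\bigr].
\]
This proves part 2.\qed

\end{document}
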